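# Adaptive Batch Selection without Per-Example Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamCB (Kim & Oh, 2025) learns which examples to sample by reading the gradient norm of each of the $K$ examples in a mini-batch. Ordinary backpropagation, however, returns only the weighted sum of these gradients. We determine, up to a logarithmic factor, the minimax regret of batch selection when the sampler sees $r$ partial sums of the batch, for every $1\le r\le K$. With per-example gradients, a constant number of epochs suffices to approach the best sampling distribution. With the batch gradient alone, $\Theta(K^2)$ epochs are necessary and sufficient. A sampler that keeps AdamCB's constant exploration floor needs $\Omega(K^4)$ epochs, whatever its update rule. Splitting the batch in two reduces the requirement to $\tilde\Theta(K)$ epochs, and $r\ge2$ parts reduce it to $\tilde\Theta(K/r)$. The lower bounds hold in dimension one. The matching algorithm works in every dimension, and for $r=1$ it reads only the norm of the batch gradient.

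## 1 Introduction

Sampling examples according to the size of their gradients reduces the variance of a stochastic optimizer. These sizes are unknown, so AdamBS (Liu et al., 2020) and AdamCB (Kim & Oh, 2025) learn them during training with bandit algorithms. Kim & Oh treat a mini-batch as a combinatorial action, and they attribute their improved dependence on the batch size $K$ to the $K$ observations that each action provides.

However, a standard backward pass does not provide those observations. It returns a single sum, and gradient accumulation or data parallelism returns a few partial sums. This leads to the question we study: *how much of the benefit of adaptive batch selection survives when only sums of gradients are observed?*

We answer it for the variance criterion used by Kim & Oh. Our contributions are as follows.

- **Lower bounds.** Seeing only the batch gradient slows learning by a factor $K^2$. The slowdown is at least of order $K^4$ if sampling probabilities stay above a constant fraction of uniform, as in the experiments with AdamCB.
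- **A matching algorithm.** We introduce *Batch Selection with Probes* (ProbeBS), which attains the minimax regret up to a logarithm at every horizon. With a single sum, it explores by occasionally giving an example a very large weight.
- **The value of a second sum.** Going from one sum to two shortens learning by a factor of order $K$, up to a logarithm. Going from two sums to all $K$ gradients gains only about as much again.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For $n$ examples, batch size $K$ and $T$ iterations, the number of epochs is $\tau=KT/n$.

### 2.2 Mini-Batches and Feedback

An array of gradients $g_{i,t}\in\mathbb R^d$, with $i\in[n]$ and $t\in[T]$, is fixed in advance and hidden. In iteration $t$, a sampler with *$r$-sum feedback* proceeds as follows.

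1. Using its history and any internal randomness, it chooses the law of a weight vector $W_t\in[0,\infty)^n$. We write $\mathbb E_t$ for expectation conditional on everything up to this choice.
2. It draws $W_t$. The mini-batch is $J_t=\{i:W_{i,t}>0\}$, and the gradient estimate is $\hat g_t=\frac1n\sum_iW_{i,t}g_{i,t}$.
3. It splits $J_t$ into at most $r$ disjoint parts $S$ and observes $\frac1n\sum_{i\in S}W_{i,t}g_{i,t}$ for each part.

For $r=1$ the sampler sees only $\hat g_t$. For $r=K$ and batches of size $K$, it has the semi-bandit feedback of AdamCB.

### 2.3 Regret Minimization

The cost of iteration $t$ and the regret are
$$
V_t=\frac1{n^2}\sum_{i=1}^n\mathbb E_t[W_{i,t}^2]\,\|g_{i,t}\|^2,\qquad
\mathcal R(T)=\mathbb E\sum_{t=1}^TV_t-\inf_{\substack{p\in(0,1]^n\\ \sum_ip_i\le K}}\frac1{n^2}\sum_{t=1}^T\sum_{i=1}^n\frac{\|g_{i,t}\|^2}{p_i}.
$$
If $W_{i,t}=\mathbf 1\{i\in J_t\}/p_{i,t}$, where $p_{i,t}$ is the inclusion probability, then $n^2V_t$ is the quantity in Lemmas 1 and 2 of Kim & Oh. Their estimator has an additional factor $1/K$, which we omit so that $\hat g_t$ is unbiased.

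For independent weights of mean one, the variance of $\hat g_t$ is $V_t-n^{-2}\sum_i\|g_{i,t}\|^2$. In that case $\mathcal R(T)$ is exactly the excess variance over the best fixed inclusion probabilities.

### 2.4 Related Work

**Sampling with per-example feedback.** Namkoong et al. (2017) and Salehi et al. (2017) formulated importance sampling as a bandit problem. Borsos et al. (2018) obtained regret $\tilde O(n^{1/3}T^{2/3})$ for $K=1$. Zeng et al. (2023) obtained $\tilde O(n^{1/3}T^{2/3}K^{-4/3})$ with independently sampled batches. Carpentier & Munos (2012) proved a lower bound with the same exponents in $n$ and $T$ for stratified sampling. The term $\tau^{-1/3}$ in our bounds corresponds to this rate. Our contribution is the additional term caused by aggregation.

**Combinatorial bandits.** For linear losses, Cohen et al. (2017) showed that noise shared by all arms makes aggregated feedback much less informative. We borrow that idea. Their bound does not apply here, because our sampler must learn second moments and can change the weights to amplify any example it likes.

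**The guarantee of AdamCB.** Lemma 2 of Kim & Oh states a bound of $O(\sqrt{KnT\ln(n/K)})$ on $n^2$ times the regret, with a comparator that may vary over time. The last step of its proof suppresses a factor $L^2/p_{\min}^2$. Here $L$ bounds the gradients, and the guaranteed floor $p_{\min}=\gamma K/n$ shrinks with $T$ under their choice of $\gamma$. We do not use that lemma. Our lower bounds hold against a fixed comparator, and hence also against a varying one.

## 3 Proposed Algorithm: ProbeBS

### 3.1 ProbeBS Algorithm

We scale the gradients to have norm at most one. Define
$$
H_1=K^2,\qquad H_r=K/r\quad(r\ge2),\qquad
\varepsilon_r=\min\Big\{1,\ \max\big\{\sqrt{H_r/\tau},\ \tau^{-1/3}\big\}\Big\}.
$$
Set $B=2500$, $\lambda=4BT\varepsilon_r^2$ and $k=K-2Bn/\lambda$. If $\lambda>T/4$, ProbeBS includes each example independently with probability $K/n$ and weight $n/K$. Otherwise it runs Algorithm 1.

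> **Algorithm 1 (ProbeBS).** Start with $y_i=\lambda$ for all $i$. In each iteration:
>
> 1. Set $p_i=\min\{1,\sqrt{y_i}/\nu\}$, with $\nu>0$ chosen so that $\sum_ip_i=k$.
> 2. Independently draw $X_i\sim\mathrm{Bernoulli}(p_i)$ and probe weights $Q_i\ge0$ (Section 3.2).
> 3. Use the weights $W_i=(1-\mathbb E_tQ_i)X_i/p_i+Q_i$.
> 4. Form estimates $\hat a_i$ of $a_i=\|g_{i,t}\|^2$ (Section 3.2).
> 5. Update $y_i\leftarrow\max\{\lambda,\ y_i+\hat a_i\}$.

Line 1 is the square-root rule of Borsos et al. (2018) and Zeng et al. (2023). The probes and the estimates replace their per-example feedback.

### 3.2 Computing Unbiased Estimates of Gradient Norms

**Two or more sums.** Let $Q_i\sim\mathrm{Bernoulli}(\pi)$ with $\pi=B/\lambda$. If at most $r-1$ examples have $Q_i=1$, put each of them in a part of its own, which reveals its gradient. Set $\hat a_i=a_i/\pi'$ for the examples revealed in this way and $\hat a_i=0$ for the others. Here $\pi'=\pi\,\mathbb P(\mathrm{Bin}(n-1,\pi)\le r-2)$.

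**One sum.** A probe must now be visible above the rest of the batch. Set
$$
\pi_i=\frac{B}{\sqrt{\lambda y_i}},\qquad u_i=\max\{1,(T/y_i)^{1/4}\},\qquad Q_i=nu_iz_i,
$$
where $z_i$ equals $0,1,2$ with probabilities $1-2\pi_i,\pi_i,\pi_i$. Let $U_i=\frac1n\sum_jW_j-u_iz_i$, and define
$$
\hat a_i=\frac{c_i(z_i)}{u_i^2}\,\|\hat g_t\|^2\,\frac{e^{-U_i}}{\mathbb E_te^{-U_i}},\qquad
c_i(0)=\frac1{2(1-2\pi_i)},\quad c_i(1)=-\frac1{\pi_i},\quad c_i(2)=\frac1{2\pi_i}.
\tag{1}
$$
The coefficients take a randomized second difference in the weight of example $i$, in the spirit of one-point gradient estimation (Flaxman et al., 2005). This cancels the rest of the batch in expectation. The factor $e^{-U_i}$ suppresses iterations in which other weights are large. By independence, its expectation is an explicit product.

## 4 Regret Analysis

**Assumption 1 (Bounded gradients).** $\|g_{i,t}\|\le L$ for all $i$ and $t$.

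**Assumption 2 (Admissible sampler).** In every iteration:

- (i) $\mathbb E_tW_{i,t}=1$ for all $i$;
- (ii) $\mathbb E_t|J_t|\le K$;
- (iii) $\mathbb E_t\prod_ie^{-\theta W_{i,t}}\le\prod_i\mathbb E_te^{-\theta W_{i,t}}$ for all $\theta>0$.

**Discussion of Assumptions.** Condition (iii) holds for independent weights. It holds for sampling with replacement, as in AdamBS, because multinomial counts are negatively associated (Joag-Dev & Proschan, 1983).

It also holds for the DepRound batches of AdamCB. These satisfy $\mathbb P(J\cap S=\emptyset)\le\prod_{i\in S}(1-p_i)$ for every set $S$ (Gandhi et al., 2006). Write each $e^{-\theta W_i}$ as a nonnegative combination of $1$ and $\mathbf 1\{i\notin J\}$, and expand the product.

We use (iii) only in Theorem 1(b) and (c). It excludes samplers that skip whole updates at random, since $V_t$ would undercount their variance by a factor of order $K$.

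### 4.1 Regret Bounds

**Theorem 1 (Lower bounds).** *Let $n\ge4K$, $1\le r\le K$ and $T\ge1$. For every sampler satisfying Assumption 2, the supremum of the regret over one-dimensional arrays satisfying Assumption 1 obeys the following bounds.*

*(a) With $r$-sum feedback,*
$$
\sup\mathcal R(T)\ge c\,\frac{L^2T}K\min\bigg\{1,\ \sqrt{\frac{K}{r\tau\log_2(1+K/r)}}+\tau^{-1/3}\bigg\}.
$$
*(b) If $r=1$, then*
$$
\sup\mathcal R(T)\ge c\,\frac{L^2T}K\min\Big\{1,\ \frac K{\sqrt\tau}+\tau^{-1/3}\Big\}.
$$
*(c) If $r=1$ and the weights never exceed $n/(\gamma K)$, then*
$$
\sup\mathcal R(T)\ge c\,\frac{L^2T}K\min\Big\{1,\ \frac{\gamma^3K^4}{\tau}\Big\}.
$$

**Theorem 2 (Regret bound of ProbeBS).** *Let $1\le r\le K\le n$. ProbeBS has independent weights and satisfies Assumption 2. Under Assumption 1, in every dimension,*
$$
\mathcal R(T)\le C\,\frac{L^2T}K\times
\begin{cases}\varepsilon_1\ln(e/\varepsilon_1),&r=1,\\ \varepsilon_r,&r\ge2.\end{cases}
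$$

**Discussion of Theorems 1 and 2.** With the batch gradient alone, the minimax regret is, up to one logarithm,
$$
L^2\min\bigg\{\frac TK,\ \sqrt{\frac{nT}K}+\frac{n^{1/3}T^{2/3}}{K^{4/3}}\bigg\}.
$$
This has three regimes.

- Up to $K^2$ epochs, no sampler improves on the order $L^2T/K$ that uniform sampling already guarantees.
- Between $K^2$ and $K^6$ epochs, the new term $\sqrt{nT/K}$ dominates.
- After $K^6$ epochs, one norm per iteration is as useful as all $K$ gradients, up to the logarithm.

### 4.2 Proof Sketch of Theorem 1

We take $L=1$ and write $w_i=W_i/n$. The hard arrays are random, and all variables below are drawn independently and afresh in every iteration.

Group the first $2m$ examples into $m$ pairs. Each of these examples has a latent variable $\xi_i$. Fix a law $P_0$, a function $s$ with $|s|\le1$ and $\mathbb E_{P_0}s=0$, and a number $\Delta\in(0,\frac12]$. Under a hidden vector $\omega\in\{\pm1\}^m$, the two latent variables of pair $j$ have densities $1+\omega_j\Delta s$ and $1-\omega_j\Delta s$ with respect to $P_0$.

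Let $\sigma_i^2=\mathbb E_\omega g_{i,t}^2$. In both constructions below, each pair has the values $\sigma_+>\sigma_-$, in an order determined by $\omega_j$. Hence $\nu=\sum_i\sigma_i/(nK)$ does not depend on $\omega$. The numbers $p_i^*=\sigma_i/(n\nu)$ sum to $K$, and in both constructions they are at most one. Define
$$
\mathcal E_t=\sum_i\sigma_i^2\,\mathbb E_tw_{i,t}^2-K\nu^2,\qquad
\bar R=\operatorname{avg}_\omega\mathbb E_\omega\sum_t\mathcal E_t .
$$

Now fix the realized weights and parts, and let $Y$ be the observation. An *information bound* for example $i$ is a number $\iota_i$, depending only on the weights and parts, such that
$$
\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[s(\xi_i)\mid Y]^2\big]\le\iota_i\quad\text{for every }\omega .
$$
Here $\mathbb Q$ is the law under $\omega$ with the perturbation removed from the pair containing $i$. Put $\mathcal I=\operatorname{avg}_\omega\mathbb E_\omega\sum_t\sum_{i\le2m}\iota_{i,t}$.

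**Lemma 1.** *We have $\sup\mathcal R(T)\ge\bar R$. If $64\Delta^2\mathcal I\le m$, then*
$$
\bar R\ge\frac{mT\nu}{8n}\big(\sqrt{\sigma_+}-\sqrt{\sigma_-}\big)^2 .
$$

The two key lemmas bound $\mathcal I$ for arbitrary weights.

**Construction A (shared noise).** Let $m=\lfloor n/2\rfloor$ and $g_i=(Z+\xi_i)/2$. The variable $Z$ is common to all examples and has density $\phi\propto(1-z^2)_+^4$. The law $P_0$ puts masses $\frac14,\frac12,\frac14$ on $-1,0,1$, and $s(\xi)=2\xi^2-1$. If $n$ is odd, the last example has $\xi_n\sim P_0$.

**Lemma 2.** *For Construction A and $r=1$, there are information bounds with $\mathcal I\le C(T/K^3+\bar R)$. If the weights never exceed $n/(\gamma K)$, then also $\mathcal I\le CT/(\gamma K)^3$.*

So an ordinary batch yields information of order at most $K^{-3}$, and any further information must be paid for in regret.

**Construction B (rare gradients at all scales).** Let $m=\lfloor n/4\rfloor$, $\Delta=\frac12$ and $\mu\in(0,1]$. Set
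$$
P_0=(1-\mu)\delta_0+\mu\,\mathrm{Unif}[-1,1],\qquad
s(x)=\mathbf 1\{\tfrac14<|x|\le\tfrac12\}-\mathbf 1\{0<|x|\le\tfrac14\}.
$$
A paired example has gradient
$$
g_i=\frac12\Big(\xi_i+\sum_{\ell\ge1}2^{-\ell}\xi_i^{(\ell)}\Big),\qquad \xi_i^{(\ell)}\sim P_0 .
$$
The gradients of the remaining examples are independent random signs.

**Lemma 3.** *For Construction B, order the paired examples within each part by nonincreasing weight. The example in position $j$ has information bound $\mu/j$.*

The extra scales let every example with a larger weight imitate example $i$. This stops the sampler from encoding many gradients in one sum by using weights of very different sizes.

Appendix A proves these lemmas and Theorem 1. Appendix B proves Theorem 2.

### 4.3 Comparisons with AdamCB and AdamBS

Table 1 gives the number of epochs needed to bring the worst-case regret below $\delta L^2T/K$, for a sufficiently small fixed $\delta$.

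**Table 1: Epochs needed to learn the sampling distribution**

| Feedback | Necessary | Sufficient |
|---|---|---|
| Every gradient in the batch | $\Omega(1)$ | $O(1)$ |
| $r\ge2$ partial sums | $\Omega\big(\frac{K}{r\log(1+K/r)}\big)$ | $O(K/r)$ |
| Batch gradient only | $\Omega(K^2)$ | $O(K^2)$ |
| Batch gradient only, exploration floor $\gamma$ | $\Omega(\gamma^3K^4)$ | – |

AdamCB enforces $p_{i,t}\ge\gamma K/n$, so its weights are at most $n/(\gamma K)$. The last row therefore covers every replacement for its weight-update rule that reads only the batch gradient. The floor protects exploration when individual gradients are visible. Under aggregation, it forbids the large weights that make an example observable.

**Limitations.** A factor $\ln(e/\varepsilon_1)$ separates our bounds for $r=1$, and a factor $\sqrt{\log(1+K/r)}$ separates them for $r\ge2$. ProbeBS meets the batch budget in expectation, and its constants are not tuned for practice.

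The lower bounds concern arbitrary bounded gradient sequences. We do not claim that Adam generates the hard sequences. Side information, such as per-example losses, is outside the model.

Construction A has a full gradient comparable in size to the individual gradients. Construction B has a negligible full gradient and still forces $\Omega(K/\log(1+K))$ epochs when $r=1$.

## References

- Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.
- A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.
- A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
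- R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 2006.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- G. Y. Kim and M. Oh. Adam optimization with adaptive batch selection. *ICLR*, 2025. arXiv:2512.06795.
- R. Liu, T. Wu, and B. Mozafari. Adam with bandit sampling for deep learning. *NeurIPS*, 2020.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.
- H. Namkoong, A. Sinha, S. Yadlowsky, and J. C. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- F. Salehi, L. E. Celis, and P. Thiran. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
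- D. Zeng et al. Enhanced federated optimization: adaptive unbiased client sampling with reduced variance. arXiv:2310.02698, 2023.

# Appendix

## A Proof of the Lower Bounds

We may assume that the worst-case regret is finite.

### A.1 Proof of Lemma 1

We use Assouad's method (see Tsybakov, 2009). The law of $W_t$ is chosen independently of the current gradients, and the comparator $p^*$ has expected cost $K\nu^2$ per iteration. Averaging over the random array gives $\sup\mathcal R(T)\ge\bar R$.

Let $p_{i,t}$ be the conditional probability that $i\in J_t$. Expanding the square and using (i) and (ii) gives the first inequality below. Cauchy–Schwarz gives the second.
$$
\mathcal E_t\ge\sum_i\mathbb E_t\big[(\sigma_iw_{i,t}-\nu)^2\mathbf 1\{i\in J_t\}\big]
\ge\nu^2\sum_i\frac{(p_{i,t}-p_i^*)^2}{p_{i,t}}
\ge\nu^2\sum_i\big(\sqrt{p_{i,t}}-\sqrt{p_i^*}\big)^2.
\tag{2}
$$

Let $\omega^j$ be $\omega$ with its $j$th sign flipped, and let $i,i'$ be the members of pair $j$. Put $D_j(\omega)=\nu^2\sum_t(\sqrt{p_{i,t}}-\sqrt{p_i^*(\omega)})^2$. For every transcript,
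$$
D_j(\omega)+D_j(\omega^j)\ge\frac{T\nu}{2n}\big(\sqrt{\sigma_+}-\sqrt{\sigma_-}\big)^2 .
$$
Integrate against the minimum of the two transcript laws, sum over $j$, and average over $\omega$. This yields
$$
\bar R\ge\frac{mT\nu}{4n}\big(\sqrt{\sigma_+}-\sqrt{\sigma_-}\big)^2\Big(1-\operatorname{avg}_{j,\omega}\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\Big).
\tag{3}
$$

For fixed weights and parts, the two laws of $Y$ have densities
$$
\Lambda_\pm=\mathbb E_{\mathbb Q}\big[(1\pm\Delta s(\xi_i))(1\mp\Delta s(\xi_{i'}))\mid Y\big]\ge\tfrac14
$$
with respect to $\mathbb Q$. Their difference is $2\Delta\,\mathbb E_{\mathbb Q}[s(\xi_i)-s(\xi_{i'})\mid Y]$. Since $\mathrm{KL}\le\chi^2$, their divergence in either direction is at most
$$
4\,\mathbb E_{\mathbb Q}(\Lambda_+-\Lambda_-)^2\le32\Delta^2(\iota_i+\iota_{i'}).
$$
The chain rule gives $\operatorname{avg}_{j,\omega}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le32\Delta^2\mathcal I/m\le\frac12$. By Pinsker's and Jensen's inequalities, the average total variation in (3) is at most $\frac12$. ∎

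### A.2 Proof of Lemma 2

Here $\sigma_\pm^2=\frac14\big(\mathbb EZ^2+\frac{1\pm\Delta}2\big)$. Therefore
$$
\sigma_i\ge\tfrac14,\qquad \nu\ge\tfrac1{4K},\qquad \nu/\sigma_i\le\tfrac2K,\qquad p_i^*\le\tfrac{2K}n,\qquad \sqrt{\sigma_+}-\sqrt{\sigma_-}\ge\tfrac\Delta{16}.
\tag{4}
$$

**Information about one example.** Let $U=\sum_iw_i$ and $h_i=w_i/U$, with $h_i=0$ if $U=0$. Revealing all other latent variables can only increase the second moment of $\mathbb E_{\mathbb Q}[s(\xi_i)\mid Y]$. Once they are revealed, the observation is a function of $Z+h_i\xi_i$.

Write $h=h_i$ and $\bar\phi=\frac12(\phi(\cdot+h)+\phi(\cdot-h))$. The second moment is at most
$$
\frac12\int\frac{(\bar\phi-\phi)^2}{\bar\phi+\phi}\le\int\big(\sqrt{\bar\phi}-\sqrt\phi\big)^2 .
$$
Let $f=\sqrt\phi$ and $f_\pm=f(\cdot\pm h)$. Both $\sqrt f$ and $f'$ are Lipschitz on $\mathbb R$. Hence
$$
0\le\sqrt{\frac{f_+^2+f_-^2}2}-\frac{f_++f_-}2\le\frac12\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le Ch^2,
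\qquad
\Big|\frac{f_++f_-}2-f\Big|\le Ch^2 .
$$
The integrand is supported in $[-2,2]$, so $\iota_i=Ch_i^4$ is an information bound.

**Large weights cost regret.** Let $M=\sum_i\mathbb E_t[w_i^2\mathbf 1\{w_i>4/K\}]$. If $w_i>4/K$, then (4) gives $\sigma_iw_i-\nu\ge w_i/8$. By (2), $M\le64\mathcal E_t$. Since $\mathbb E_tU=1$, we also have
$$
v:=\sum_i\mathbb E_tw_i^2\le4/K+M .
$$

**The total weight is rarely small.** We follow the argument of Maurer (2003). Condition (iii) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\mathbb E_te^{-\theta U}\le e^{-\theta+\theta^2v/2}$. Markov's inequality with $\theta=1/(2v)$ then gives
$$
\mathbb P_t(U\le\tfrac12)\le e^{-1/(8v)}\le C\min\{1,v^3\}\le C(K^{-3}+M).
$$

We always have $\sum_ih_i^4\le1$. If $U>\frac12$, then $h_i\le\min\{1,2w_i\}$. In that case $h_i^4\le16(4/K)^3w_i$ when $w_i\le4/K$, and $h_i^4\le4w_i^2$ otherwise. Altogether,
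$$
\mathbb E_t\sum_ih_i^4\le C(K^{-3}+\mathcal E_t).
$$
Summing over $t$ proves the first claim.

If all $w_i\le b:=1/(\gamma K)$, then $v\le b$. The same argument gives $\mathbb E_t\sum_ih_i^4\le e^{-1/(8b)}+16b^3\le Cb^3$, which proves the second claim. ∎

### A.3 Proof of Lemma 3

Let example $i$ have position $j$, and put $\zeta_1=\xi_i$. Under $\mathbb Q$, this variable has law $P_0$.

Each of the $j-1$ preceding examples $i'$ has $w_{i'}\ge w_i$. So there is an $\ell\ge1$ with $b=2^{-\ell}w_{i'}/w_i\in[\frac12,1)$. Call the resulting variables $b\,\xi_{i'}^{(\ell)}$ by the names $\zeta_2,\dots,\zeta_j$. The observation depends on the independent variables $\zeta_1,\dots,\zeta_j$ only through their sum.

Each $\zeta_l$ has law $(1-\mu)\delta_0+\mu\,\mathrm{Unif}[-b,b]$ for some $b\in[\frac12,1]$. This law dominates $\rho/2$, where
$$
\rho=(1-\mu)\delta_0+\mu\,\mathrm{Unif}[-\tfrac12,\tfrac12].
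$$
We can therefore generate each $\zeta_l$ with a fair coin, drawing from $\rho$ on heads and from the residual law on tails. The residual law of $\zeta_1$ lives on $\{0\}\cup\{|x|>\frac12\}$, where $s$ vanishes.

Reveal the coins, the values drawn on tails, the sum of the values drawn on heads, and all variables other than the $\zeta_l$. This information determines $Y$.

If the first coin shows tails, then $s(\zeta_1)=0$. Suppose it shows heads and there are $N$ heads in total. We use exchangeability as in Dembo et al. (2001). The conditional mean of $s(\zeta_1)$ equals the conditional mean of the average of $s(\zeta_l)$ over the heads. That average has second moment $\mu/N$, because $\mathbb E_\rho s=0$ and $\mathbb E_\rho s^2=\mu$. By Jensen's inequality,
$$
\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[s(\xi_i)\mid Y]^2\big]\le\frac\mu2\,\mathbb E\frac1{1+\mathrm{Bin}(j-1,\frac12)}=\frac{\mu(1-2^{-j})}j\le\frac\mu j .\qquad∎
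$$

### A.4 Proof of Theorem 1

**Part (a).** Use Construction B. Direct integration gives $\sigma_\pm^2=\mu(\frac19\pm\frac1{256})$. At least half of the examples have $\sigma_i=1$, so
$$
\nu\ge\frac1{2K},\qquad p_i^*\le\frac{2K\sigma_i}n\le1,\qquad \sum_{i\le2m}p_i^*\le K\sqrt\mu .
$$
Set $\mu=c_1\delta^2$, where $c_1\le1$ is a small constant and
$$
\delta=\min\bigg\{1,\ \max\bigg\{\sqrt{\frac n{Tr\log_2(1+K/r)}},\ \Big(\frac n{KT}\Big)^{1/3}\bigg\}\bigg\}.
$$
If $\bar R\ge\sqrt\mu\,T/K$, we are done, so assume otherwise.

Let $\kappa\le K$ be the expected number of paired examples in a batch, averaged over $t$ and $\omega$. From $p\le2p^*+2(\sqrt p-\sqrt{p^*})^2$ and (2),
$$
\kappa\le2K\sqrt\mu+8K^2\bar R/T\le10K\sqrt\mu .
$$
Examples outside the batch have information bound zero. By Lemma 3, a part containing $N$ paired examples contributes at most $\mu\sum_{j\le N}1/j\le\mu\log_2(1+N)$. By concavity,
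$$
\mathcal I\le\mu Tr\log_2(1+\kappa/r)\le\mu T\min\big\{r\log_2(1+K/r),\ 15K\sqrt\mu\big\}\le15c_1n .
$$
Since $m\ge n/7$, Lemma 1 applies for small $c_1$. It gives $\bar R\ge c\sqrt\mu\,T/K$, which proves (a).

**Part (b).** The term $\tau^{-1/3}$ follows from (a). It dominates $K/\sqrt\tau$ when $T\ge nK^5$, so assume $T\le nK^5$.

Use Construction A with $\Delta^2=c_2\delta$, where $\delta=\min\{1,\sqrt{nK/T}\}=\min\{1,K/\sqrt\tau\}$. If $\bar R\ge\delta T/K$, we are done. Otherwise Lemma 2 gives
$$
\Delta^2\mathcal I\le Cc_2\Big(\frac{\delta T}{K^3}+\frac{\delta^2T}K\Big)\le2Cc_2n .
$$
For small $c_2$, Lemma 1 and (4) give $\bar R\ge c\Delta^2T/K$.

**Part (c).** Use Construction A with $\Delta^2=c_3\min\{1,n(\gamma K)^3/T\}$. The second bound of Lemma 2 gives $\Delta^2\mathcal I\le Cc_3n$. For small $c_3$, Lemma 1 again gives $\bar R\ge c\Delta^2T/K$. Finally, $n(\gamma K)^3/T=\gamma^3K^4/\tau$. ∎

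## B Proof of the ProbeBS Regret Bound

Take $L=1$. If $\lambda>T/4$, then $\varepsilon_r>1/200$ and uniform sampling has regret at most $T/K$, so the theorem holds. Assume from now on that $\lambda\le T/4$. Then
$$
\lambda\ge4B\,\frac{nH_r}K,\qquad \lambda^3\ge(4B)^3\,\frac{n^2T}{K^2}.
\tag{5}
$$
We write $y_{i,t}$, $p_{i,t}$ and $\nu_t$ for the values used in iteration $t$.

### B.1 Auxiliary Lemmas

**Lemma 4.** *Algorithm 1 satisfies Assumption 2, and $k\ge K/2$. Its estimates satisfy*
$$
\mathbb E_t\hat a_i=a_i,\qquad|\hat a_i|\le\frac{y_i}2,\qquad
\mathbb E_t\hat a_i^2\le\frac14\sqrt{\lambda y_i}\Big(a_i+\frac{y_i}T\Big).
\tag{6}
$$
*For $r\ge2$, they also satisfy $\mathbb E_t\hat a_i^2\le\lambda a_i/4$.*

*Proof.* By (5), all probe rates $\pi$ and $\pi_i$ are at most $B/\lambda\le\frac14$, and $2Bn/\lambda\le K/2$. The expected batch size is at most $k+2Bn/\lambda=K$. The weights are independent and have mean one.

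They are nonnegative provided $\mathbb E_tQ_i\le1$, which is clear for $r\ge2$. For $r=1$, (5) gives $\lambda^5\ge(4B)^5n^4T$. Hence
$$
\mathbb E_tQ_i=3n\pi_iu_i\le3BnT^{1/4}\lambda^{-5/4}\le1 .
$$

Let $r\ge2$. Then $n\pi\le r/4\le(r-1)/2$, so Markov's inequality gives $\pi'\ge\pi/2$. The estimate is unbiased and lies in $[0,\lambda/4]$. All the claims follow, since $y_i\ge\lambda$.

Let $r=1$, and put $b=\hat g_t-u_iz_ig_{i,t}$. The pair $(b,U_i)$ is independent of $z_i$, and $\|b\|\le U_i$. Averaging $c_i(z_i)\|\hat g_t\|^2$ over $z_i$ gives
$$
\tfrac12\|b\|^2-\|b+u_ig_{i,t}\|^2+\tfrac12\|b+2u_ig_{i,t}\|^2=u_i^2a_i .
$$
Thus (1) is unbiased.

Since $\mathbb E_tU_i\le1$, Jensen's inequality gives $\mathbb E_te^{-U_i}\ge e^{-1}$. Since $xe^{-x/2}\le1$ for $x\ge0$,
$$
\|\hat g_t\|^2e^{-U_i}\le(1+2u_i\sqrt{a_i})^2\le5(1+u_i^2a_i).
$$
Therefore $|\hat a_i|\le5e\,|c_i(z_i)|(a_i+u_i^{-2})$. We have $|c_i|\le1/\pi_i$ and $\mathbb E_tc_i(z_i)^2\le3/(2\pi_i)$. Using $a_i\le1$ and $u_i^{-4}\le\min\{1,y_i/T\}$, we obtain
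$$
|\hat a_i|\le\frac{28}{\pi_i},\qquad \mathbb E_t\hat a_i^2\le\frac{555}{\pi_i}\Big(a_i+\frac{y_i}T\Big).
$$
Substituting $\pi_i=2500/\sqrt{\lambda y_i}$ proves (6). ∎

**Lemma 5.** *For every example $i$ and starting time $t_0$,*
$$
\mathbb E_{t_0}y_{i,T+1}\le y_{i,t_0}+\sum_{t\ge t_0}a_{i,t}+3\lambda,\qquad
\mathbb E_{t_0}\sum_{t\ge t_0}\frac{a_{i,t}}{y_{i,t}^{3/2}}\le\frac5{\sqrt\lambda},\qquad
\mathbb E_{t_0}\sum_{t\ge t_0}\frac{a_{i,t}}{y_{i,t}}\le2\ln\Big(4+\frac T\lambda\Big).
$$

*Proof.* Drop the index $i$. Write $y_{t+1}=y_t+\hat a_t+q_t$, where $q_t=(\lambda-y_t-\hat a_t)_+$. By (6) and $y_t\ge\lambda$, the ratio $x=\hat a_t/y_t$ satisfies
$$
|x|\le\tfrac12,\qquad \mathbb E_tx=\frac{a_t}{y_t},\qquad \mathbb E_tx^2\le\frac14\Big(\frac{a_t}{y_t}+\frac1T\Big).
$$
On this range, $(1+x)^{-1/2}\le1-x/2+x^2$ and $\ln(1+x)\ge x-x^2$.

Convexity gives $y_{t+1}^{-1/2}\le(y_t+\hat a_t)^{-1/2}-q_t/(2\lambda^{3/2})$. Hence
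$$
\mathbb E_ty_{t+1}^{-1/2}\le y_t^{-1/2}-\frac{a_t}{4y_t^{3/2}}+\frac1{4T\sqrt\lambda}-\frac{\mathbb E_tq_t}{2\lambda^{3/2}} .
$$
Summing over $t\ge t_0$ proves the second claim. It also gives $\mathbb E_{t_0}\sum_{t\ge t_0}q_t\le3\lambda$, which proves the first.

Finally, $\mathbb E_t\ln y_{t+1}\ge\ln y_t+\frac{3a_t}{4y_t}-\frac1{4T}$. By Jensen's inequality and the first claim, $\mathbb E_{t_0}\ln(y_{T+1}/y_{t_0})\le\ln(4+T/\lambda)$. Summing proves the third claim. ∎

For a budget $b$, define
$$
F_b(y)=\inf\Big\{\sum_iy_i/p_i:\ p\in(0,1]^n,\ \sum_ip_i\le b\Big\}.
$$
This function is concave and nondecreasing in $y$.

**Lemma 6.** *Let $p$ and $\nu$ be computed from $y$ as in Line 1 of Algorithm 1. If $|x_i|\le y_i/2$ for all $i$, then*
$$
F_k(y+x)\ge F_k(y)+\sum_i\frac{x_i}{p_i}-\nu\sum_i\frac{x_i^2}{y_i^{3/2}} .
$$

*Proof.* Let $\psi(v)=\min_{0<q\le1}(v/q+\nu^2q)$. For every positive vector $y'$, we have $F_k(y')\ge\sum_i\psi(y_i')-k\nu^2$. Equality holds at $y'=y$, because $p$ attains each minimum and sums to $k$.

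The derivative $\psi'(v)=\max\{1,\nu/\sqrt v\}$ equals $1/p_i$ at $y_i$. On $[y_i/2,\infty)$ it is Lipschitz with constant $\sqrt2\,\nu y_i^{-3/2}$. Taylor's inequality finishes the proof. ∎

### B.2 Proof of Theorem 2

Let $A_i=\sum_ta_{i,t}$. Set $\Gamma=\ln(4+T/\lambda)$ if $r=1$, and $\Gamma=1$ otherwise. By independence, $\mathbb E_tW_i^2\le1/p_i+\mathbb E_tQ_i^2$.

Apply Lemma 6 with $x=\hat a_t$, use the monotonicity of $F_k$, and sum over $t$. Concavity and Lemma 5 give $\mathbb EF_k(y_{T+1})\le F_k(A+4\lambda\mathbf 1)$. With $b_t=\sum_i\mathbb E_t\hat a_{i,t}^2/y_{i,t}^{3/2}$, we obtain
$$
n^2\mathcal R(T)\le
\underbrace{F_k(A+4\lambda\mathbf 1)-F_K(A)}_{\text{(I)}}
+\underbrace{\mathbb E\sum_t\nu_tb_t}_{\text{(II)}}
+\underbrace{\mathbb E\sum_{t,i}Q_{i,t}^2a_{i,t}}_{\text{(III)}} .
$$

**Bound for (I).** The uniform distribution shows that $F_K(A)\le n^2T/K$ and $F_K(A+4\lambda\mathbf 1)\le2n^2T/K$. Mix any comparator with the uniform vector $(K/n)\mathbf 1$, giving the latter weight $\sqrt{\lambda/T}\le\frac12$. This shows that
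$$
F_K(A+4\lambda\mathbf 1)\le F_K(A)+6n^2\sqrt{\lambda T}/K .
$$
Rescaling $p$ gives $F_k\le(K/k)F_K\le(1+\frac{4Bn}{\lambda K})F_K$. Therefore
$$
\text{(I)}\le Cn^2\Big(\frac{\sqrt{\lambda T}}K+\frac{nT}{\lambda K^2}\Big)\le Cn^2\frac{\sqrt{\lambda T}}K,
$$
where the last step uses the second inequality in (5).

**Bound for (II).** Lemmas 4 and 5 give $\mathbb E_{t_0}\sum_{t\ge t_0}b_t\le Cn\sqrt\lambda\,\Gamma$ for every $t_0$. Let $\nu_t^*=\max_{t'\le t}\nu_{t'}$ and $\nu_0^*=0$. Then
$$
\text{(II)}\le\mathbb E\sum_{t_0}(\nu_{t_0}^*-\nu_{t_0-1}^*)\sum_{t\ge t_0}b_t\le Cn\sqrt\lambda\,\Gamma\;\mathbb E\nu_T^* .
$$
Line 1 implies $\nu_t\le\frac1k\sum_i\sqrt{y_{i,t}}$. Each $y_{i,t}$ is a nonnegative submartingale with final mean at most $2T$. Doob's inequality gives $\mathbb P(\max_ty_{i,t}\ge x^2)\le2T/x^2$, so $\mathbb E\max_t\sqrt{y_{i,t}}\le2\sqrt{2T}$. Thus $\mathbb E\nu_T^*\le6n\sqrt T/K$, and
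$$
\text{(II)}\le Cn^2\Gamma\sqrt{\lambda T}/K .
$$

**Bound for (III).** For $r\ge2$, the inequality $K\le n$ and (5) give
$$
\text{(III)}\le\frac{BnT}\lambda\le Bn^2\frac{nT}{\lambda K^2}\le Cn^2\frac{\sqrt{\lambda T}}K .
$$
For $r=1$, treating the cases $y_i\le T$ and $y_i>T$ separately gives
$$
a_i\,\mathbb E_tQ_i^2=5n^2\pi_iu_i^2a_i\le5Bn^2\sqrt{T/\lambda}\,\Big(\frac{a_i}{y_i}+\frac1T\Big).
$$
By Lemma 5 and $\lambda\ge nK$,
$$
\text{(III)}\le Cn^3\Gamma\sqrt{T/\lambda}\le Cn^2\Gamma\sqrt{\lambda T}/K .
$$

Adding the three bounds gives $\mathcal R(T)\le C\Gamma\sqrt{\lambda T}/K$. We have $\sqrt{\lambda T}=100\,T\varepsilon_r$, and $\Gamma\le C\ln(e/\varepsilon_1)$ when $r=1$. This proves Theorem 2. ∎
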